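# Online Network Revenue Management with Time-Varying Contexts: Minimax Regret for Every Arrival Schedule, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer sells limited inventory during one season, and demand is an unknown function of the price and of an observed context. We determine the cost of learning this function when the mix of contexts changes over time. There are finitely many contexts and price vectors, including a shut-off price, and inventories are at least a fixed fraction of the horizon. Contexts are independent, but their distributions follow an arbitrary known schedule, so every deterministic calendar is covered.

To each schedule we attach an explicit number $H$, computed from a fractional knapsack problem. We give an algorithm whose regret against the optimal dynamic policy is at most $H$ times logarithmic factors, on every network. For every schedule and every number $K\ge5$ of price vectors, we construct a one-resource problem with a matching lower bound. The gap is polylogarithmic in the horizon and in the numbers of prices, contexts and resources. A record of contexts from one earlier season can replace knowledge of the schedule. We also extend the result to demand functions in a known finite class.

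**Keywords:** revenue management, demand learning, contextual bandits with knapsacks, non-stationary arrivals, minimax regret

## 1 Introduction

### 1.1 Motivation and Setting

An online retailer seldom faces the same market from the first day of a season to the last. Bargain hunters come early, gift buyers come late, and weekends differ from weekdays. The retailer can often forecast this traffic without knowing how each kind of traffic responds to the price of a new product.

Ferreira, Simchi-Levi and Wang (2015, Section 6) propose to describe such changes by an observed *context*. Their contextual Thompson sampling algorithm imposes the same limit on the consumption rate whichever context is observed. As they explain, this lets the algorithm run when contexts are not i.i.d., but it may keep revenue from approaching their benchmark even when they are. The benchmark itself is defined only for i.i.d. contexts. This leaves a basic question: how close can a retailer come to the optimal revenue when contexts really do vary with time?

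Without inventory constraints, the order of arrivals is irrelevant to this question, since each context is a separate bandit problem. With inventory constraints, the value of a unit sold today depends on demand in contexts that have hardly appeared yet. By the time that demand is known, today's kind of customer may be gone. Regret therefore depends on a race between the arrival of information and the expiry of selling opportunities. We quantify this race for every arrival schedule.

### 1.2 Literature Review

Bandits with resource constraints were formalized by Badanidiyuru et al. (2013). Table 1 lists the work closest to ours, which falls into three groups.

| Papers | Environment | Guarantee |
|---|---|---|
| Badanidiyuru et al. (2014), Agrawal et al. (2016), Ferreira et al. (2018), Han et al. (2023), Slivkins et al. (2023) | i.i.d. contexts | regret of order $\sqrt T$ |
| Immorlica et al. (2019), Cheung et al. (2022), Fikioris and Tardos (2023) | adversarial or nearly stationary | a fraction of the benchmark |
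| Liu et al. (2022) | drifting outcomes | regret grows with the drift |
| Lyu and Cheung (2023) | varying demand volume | regret depends on a volume forecast |
| This paper | independent contexts, any given schedule | matching regret bounds for each schedule |

*Table 1: Learning with limited resources and varying demand*

The first group assumes i.i.d. contexts. Every part of the season then resembles the whole, and the race described above does not arise.

The second group allows adversarial changes. Sublinear regret is then impossible in general, and the guarantees are competitive ratios.

The third group restricts or forecasts the changes. Besides the work of Liu et al. and of Lyu and Cheung, it includes three other approaches. Jiang et al. (2020) bound regret by the total error in a forecast of rewards and consumption, both of which they observe before acting. Stradi et al. (2025) compete with policies that follow a supplied spending plan. Shimizu et al. (2024) learn time-varying demand over repeated seasons. In our problem only traffic is forecast, and the right spending plan must be learned within a single season. To our knowledge, no earlier result identifies the optimal regret for each non-stationary schedule.

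**Methods we build on.** Our exploration rule is related to inverse gap weighting (Abe and Long, 1999). The induction that controls estimation error follows Agarwal et al. (2014) and Simchi-Levi and Xu (2022). Agrawal et al. (2016) combine such an induction with a penalty for resource use under i.i.d. contexts. Summing the decreases of a re-solved value is standard (see Vera et al., 2021). The lower bound uses moment matching (Lepski et al., 1999; Cai and Low, 2011), and it applies Markov's polynomial inequality as Nisan and Szegedy (1994) do.

### 1.3 Overview of Main Contributions

Suppose there are $K$ price vectors and $T$ periods. Let $n_x(t)$ be the expected number of arrivals of context $x$ in the first $t$ periods, and let $T_x=n_x(T)$. Define

$$U(t)=\sum_x T_x\,\epsilon_x(t),\qquad \epsilon_x(t)=\min\Big\{1,\sqrt{K/n_x(t)}\Big\},\tag{1}$$

$$\kappa(t,u)=\max\Big\{\sum_x\delta_xn_x(t):\ \sum_x\delta_xT_x\le u,\ \ 0\le\delta_x\le1\Big\},\qquad H=\max_{1\le t\le T}\kappa\big(t,U(t)\big).\tag{2}$$

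Here $U(t)$ measures the uncertainty about the whole season's demand that remains at time $t$. Think of $\delta_x$ as the rate of discretionary sales in context $x$. If these sales total less than $U(t)$, the retailer cannot yet tell whether it should make them. The objective of the knapsack counts how many of them have already expired.

Our main result is that **the minimax regret is $H$ up to logarithmic factors, for every schedule**, in the model of Section 2 with $K\ge5$ and inventories proportional to $T$. Theorem 1 gives the upper bound and Theorem 2 the lower bound. No power of $K$ or of the number of contexts is lost.

The formula has several consequences, worked out in Section 5.

- If all contexts accumulate at comparable paces, the i.i.d. rate is attainable against the dynamic optimum, even when the schedule has total variation of order $T$.
- A segment whose arrival rate grows like $t^{a-1}$ produces regret $T^{\max\{1/2,\,1-1/a\}}$.
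- A short early campaign can raise regret from $\sqrt T$ to $T^{2/3}$, although it affects a vanishing fraction of the season.

Section 2 presents the model, Section 3 the algorithm and Section 4 the main theorems. Section 6 treats an unknown schedule and general demand classes. All proofs are in Appendix A.

## 2 Dynamic Pricing Model

### 2.1 Formulation

There are $N$ products and $M$ resources. One unit of product $i$ uses $a_{ij}\ge0$ units of resource $j$, whose initial inventory is $I_j$. The nonnegative price vectors are $p_1,\dots,p_K$, with $K\ge2$. One of them is a known *shut-off price*, at which nothing is demanded. Units are chosen so that $\sum_ia_{ij}\le1$ for each resource and $\sum_ip_{ik}\le1$ for each other price vector. We assume $I_j\ge cT$ for all $j$, where $0<c\le1$.

Contexts belong to a finite set $\mathcal X$. A *schedule* is any sequence $q=(q_1,\dots,q_T)$ of distributions on $\mathcal X$. Thus $n_x(t)=\sum_{s\le t}q_s(x)$. Contexts with $T_x=0$ are discarded. Period $t$ proceeds as follows.

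1. A context $\xi(t)$ is drawn from $q_t$, independently of the past, and shown to the retailer.
2. The retailer posts a price vector $p_k$.
3. A demand vector $z(t)\in\{0,1\}^N$ is observed. Its conditional law depends only on $\xi(t)$ and $k$. Products may be correlated.
4. If inventory suffices, the demand is served. Otherwise the season ends.

The retailer knows the schedule but not the demand laws. Its regret is

$$\mathrm{Regret}(T)=\mathbb E[\mathrm{Rev}^*]-\mathbb E[\mathrm{Rev}],$$

where $\mathrm{Rev}^*$ is the revenue of an optimal non-anticipating policy that also knows the demand laws.

We write $L=\log(2TKM|\mathcal X|)$. The signs $\lesssim$ and $\gtrsim$ hide absolute constants only.

### 2.2 Model Discussion

Taking all $q_t$ equal gives i.i.d. contexts. Taking point masses gives an arbitrary deterministic calendar. We impose no smoothness and no bound on variation.

Some advance information about traffic is necessary. Without it, even a retailer who knows the demand laws cannot tell whether early low-value customers will be followed by high-value ones, and it loses a constant fraction of revenue (Ball and Queyranne, 2009). Section 6.1 shows that one earlier season provides enough information.

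The shut-off price lets the retailer save inventory for later contexts. The stopping rule is that of Ferreira et al. (2015). Apart from these, our upper bounds use only that each period's revenue and consumptions lie in $[0,1]$. They therefore apply to general contextual bandits with knapsacks that have a null arm.

## 3 A Look-Ahead Algorithm with Limited Inventory

An *allocation* is a nonnegative matrix $X=(X_{xk})$ with row sums $T_x$. It specifies how often each price is used in each context during the season. Let $\mu_{0xk}$ be the mean revenue of the demand in context $x$ at price $p_k$, and let $\mu_{jxk}$ be its mean consumption of resource $j$. Put

$$r(X)=\sum_{x,k}\mu_{0xk}X_{xk},\qquad b_j(X)=\sum_{x,k}\mu_{jxk}X_{xk}.$$

**Epochs.** The algorithm revises its plan whenever $U$ halves. Let $t_0=0$ and $u_e=2^{1-e}T$. Let $t_e$ be the first $t$ with $U(t)\le u_e/2$, or $T$ if there is none. Let $E$ be the first index with $t_E=T$. Epoch $e$ consists of periods $t_{e-1}+1,\dots,t_e$ and may be empty. Since $U\ge1$, we have $E\le1+\log_2T$. The expected arrivals during epoch $e$, and from its start onward, are

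$$h_{ex}=n_x(t_e)-n_x(t_{e-1}),\qquad m_{ex}=T_x-n_x(t_{e-1}).$$

**Parameters.** Set

$$w_x=\frac1E\sum_{e=1}^E\frac{T_x\epsilon_x(t_{e-1})}{U(t_{e-1})},\qquad B=\sqrt{12LE},\qquad \gamma_e=13B\sqrt E\,u_e,\qquad R=78BE^{3/2}H.$$

The weights $w_x$ are positive and sum to one. With $\Lambda=4/c$, define the concave objective

$$g(X)=\frac{r(X)-\Lambda\max_j\big(b_j(X)-I_j+3R\big)^+}{1+\Lambda}.$$

It penalizes any use of a safety stock of $3R$ units.

> **Algorithm 1: Look-Ahead Re-solving with a Barrier**
>
> Set $Y^0=0$. For $e=1,\dots,E$:
>
> 1. *Estimate.* Form $\hat g_e$ from $g$ by replacing each $\mu_{jxk}$ with its sample mean so far, or with zero if there is no sample.
> 2. *Optimize.* For a family $\pi=(\pi_x)$ of distributions over prices, let $X(\pi)_{xk}=Y^{e-1}_{xk}+m_{ex}\pi_{xk}$. Choose $\pi^e$ to maximize
> $$\hat g_e\big(X(\pi)\big)+\frac{\gamma_e}K\sum_xw_x\sum_k\log\pi_{xk}.$$
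> 3. *Offer prices.* During epoch $e$, post $p_k$ in context $x$ with probability $\pi^e_{xk}$.
> 4. *Update.* Set $Y^e_{xk}=Y^{e-1}_{xk}+h_{ex}\pi^e_{xk}$.

The matrix $Y^e$ is the part of the allocation that can no longer be changed. Step 2 is a concave program in $K|\mathcal X|$ variables.

The weights look ahead. A context is explored now if it accounts for much of the uncertainty at *any* revision date, because it may not appear again before that date.

## 4 Theoretical Analysis

### 4.1 Benchmark and Linear Programming Relaxation

Let $\mathrm{OPT}(I)$ be the maximum of $r(X)$ over allocations with $b_j(X)\le I_j$ for all $j$. For every schedule,

$$\mathbb E[\mathrm{Rev}^*]\le\mathrm{OPT}(I)+1/c.\tag{3}$$

This follows from Lemma 1 in Appendix A. The linear program depends only on the totals $T_x$. The order of arrivals enters through the cost of learning.

### 4.2 Analysis of the Minimax Regret

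**Theorem 1.** *In the model of Section 2, for every network, every schedule and all demand laws, Algorithm 1 satisfies*

$$\mathrm{Regret}(T)\lesssim\frac{H\,L^{5/2}}c.$$

*Proof Sketch.* The barrier makes the algorithm sample the prices that any nearly optimal continuation would use. An induction then shows that the plan of epoch $e$, if followed to the end, would reduce $g$ by at most $2\gamma_e$ relative to the best continuation.

The plan is followed for only one epoch. By concavity, committing a fraction $\alpha$ of the remaining arrivals costs at most $2\alpha\gamma_e$. Each arrival beyond that fraction costs at most one. Minimizing over $\alpha$ gives the dual of the knapsack problem in (2). See Appendices A.1 and A.2. □

**Theorem 2.** *For every schedule and every $K\ge5$, there is a problem with three products, $K$ price vectors and one resource with inventory at least $T/4$, on which every policy has*

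$$\mathrm{Regret}(T)\gtrsim\frac H{L^3}$$

*for some demand laws. The policy may know the schedule.*

*Proof Sketch.* Let $t$ and $\delta$ attain $H$. A discount product has demand proportional to $\delta_x$. It should be sold only if a full-price product cannot exhaust the inventory. We construct two priors on full-price demand that call for opposite decisions and cannot be distinguished by time $t$.

The difficulty is that (1) *adds* errors over contexts, whereas independent estimation errors would largely cancel. We need priors that shift the best attainable demand in every context in the same direction, by nearly $\epsilon_x(t)$, while leaving exponentially little evidence in each. Lemma 5 provides such priors against adaptive sampling. See Appendix A.3. □

For any fixed $c\le1/4$, the theorems determine the worst-case regret of each schedule within a factor $O(L^{11/2})$. We do not claim that the logarithmic powers or the dependence on $c$ are sharp.

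The term $t=T$ in (2) equals

$$U(T)=\sum_x\min\{T_x,\sqrt{KT_x}\},$$

which is the familiar rate for separate bandits without inventory constraints. The terms with $t<T$ measure what inventory adds.

## 5 Examples

The following are calculations of $H$. By Theorems 1 and 2, they give minimax regret up to logarithmic factors when $K\ge5$ and $c\le1/4$ is fixed.

### 5.1 Comparable Paces

Suppose that for some $\beta\in(0,1]$,

$$\beta\,\frac tT\le\frac{n_x(t)}{T_x}\le\frac1\beta\,\frac tT\qquad\text{for all }x,t.\tag{4}$$

Then $U(t)\le\sqrt{T/(\beta t)}\,U(T)$. Also $\kappa(t,u)\le u\min\{1,t/(\beta T)\}\le u\sqrt{t/(\beta T)}$. Hence

$$U(T)\le H\le U(T)/\beta\le\sqrt{K|\mathcal X|T}/\beta.$$

Arrival probabilities may thus move arbitrarily within constant factors of their averages at no cost in the rate. Bounds based on total variation can be of order $T$ for such schedules.

### 5.2 Late and Early Segments

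Now take two contexts and fix $K$. Write $\asymp$ for equality up to factors depending only on $K$ and on the exponent $a$ below. Within a factor of two, $\kappa(t,u)$ equals $\max_xn_x(t)\min\{1,u/T_x\}$.

**A late segment.** Let $q_t(2)=\frac12(t/T)^{a-1}$ with $a\ge1$. Then $n_2(t)\asymp t^a/T^{a-1}$ and $T_1\asymp T_2\asymp T$, so

$$H\asymp\max_t\ t\min\{1,n_2(t)^{-1/2}\}\asymp T^{\max\{1/2,\,1-1/a\}}.$$

A linear ramp in the arrival rate is the borderline case.

**An early campaign.** Let $q_t(2)=1/2$ for $t\le\tau$ and $q_t(2)=0$ afterwards. Then $U(t)\asymp T/\sqrt t$, and

$$H\asymp\sqrt T+\min\{\tau,\ T/\sqrt\tau\}.$$

A very short campaign has little at stake, and a long one leaves time to learn. The worst length is $T^{2/3}$.

**A preview of the peak.** Consider a calendar with $h$ peak periods, then $\lfloor T/2\rfloor$ off-peak periods, and then peak periods until the end. For $1\le h\le T/4$,

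$$H\asymp\max_t\frac t{\sqrt{\max\{1,\min_xn_x(t)\}}}\asymp h+\frac T{\sqrt h}.$$

No preview of this form gives a rate below $T^{2/3}$.

## 6 Extensions

### 6.1 One Earlier Season in Place of the Schedule

**Theorem 3.** *In the model of Section 2, suppose the retailer does not know $q$ but holds one independent sequence of $T$ contexts drawn from $q$. There is a policy that satisfies $\mathrm{Regret}(T)\lesssim HL^{7/2}/c$ for every $q$ and all demand laws.*

The record need not contain any sales data. Balseiro et al. (2023) and Ghuge et al. (2025) show that one sample per period suffices in allocation problems where the samples also reveal rewards and consumption.

### 6.2 General Demand Classes

When contexts are numerous, one estimates demand by regression. Suppose the array $\mu=(\mu_{jxk})$ belongs to a known finite class $\mathcal F$ of arrays with entries in $[0,1]$. For $\lambda\ge1$, let

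$$U_\lambda(t)=\min_{\mathcal A\subseteq\mathcal X}\Bigg\{\sum_{x\notin\mathcal A}T_x+\sqrt{K\lambda\sum_{x\in\mathcal A}\frac{T_x^2}{n_x(t)}}\Bigg\},\qquad H_\lambda=\max_t\kappa\big(t,U_\lambda(t)\big).$$

**Theorem 4.** *Consider the model of Section 2, with a known schedule.*

*(a) Let $\lambda=1+\log(2TM|\mathcal F|)$. There is a policy with $\mathrm{Regret}(T)\lesssim H_\lambda\log^2(2T)/c$ whenever $\mu\in\mathcal F$.*

*(b) Take any schedule, any $K\ge5$ and any integer $m\ge1$. Append to each context an independent uniform label in $\{1,\dots,m\}$, and compute $H_m$ and $L$ for the resulting schedule. There is a problem as in Theorem 2, and a class with $\log|\mathcal F|\lesssim mL^4$, on which every policy has worst-case regret $\gtrsim H_m/L^3$.*

Since $H_\lambda\le\sqrt{\lambda/m}\,H_m$ for $\lambda\ge m$, part (b) shows that on labelled schedules part (a) is tight, up to logarithms, for the worst class of a given size. A particular class may be easier.

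Under (4), the calculation of Section 5.1 gives $H_\lambda\le\sqrt{K\lambda T}/\beta$. The usual $\sqrt{KT\log|\mathcal F|}$ rate for i.i.d. contexts therefore extends to all these schedules.

## 7 Conclusion

With independent contexts and proportional inventory, the cost of learning is governed by one quantity: how many selling opportunities can expire while the season's demand is still too uncertain to evaluate them.

Three questions remain open. We do not know whether a form of Thompson sampling attains $H$. Our results do not cover persistent random contexts, such as a competitor's price that seldom changes. Finally, a particular parametric model may allow extrapolation to unseen contexts, and its schedule-by-schedule rate may be smaller than ours.

## A Proofs for Sections 4 and 6

### A.1 Preliminaries

Linear programming duality and $n_x(t)\le T_x$ give

$$\kappa(t,u)=\min_{0\le\alpha\le1}\Big\{\alpha u+\sum_x\big(n_x(t)-\alpha T_x\big)^+\Big\}.\tag{5}$$

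Hence $\kappa(t,su)\le s\kappa(t,u)$ for $s\ge1$, and $\kappa(t,u)\le\kappa(t-1,u)+1$. Also $\kappa(T,u)=u$ for $u\le T$, so

$$H\ge U(T)\ge\min\{T,\sqrt{KT}\}\ge\sqrt T.$$

By construction, $U(t_{e-1})\le u_e$ and $U(t_e-1)>u_e/2$. Therefore

$$\kappa(t_e,u_e)\le2H+1\le3H.\tag{6}$$

**Lemma 1.** *Suppose $J_j\ge c'T>0$ and $b_j(X)\le J_j+v$ for all $j$, where $v\ge0$. Then $\mathrm{OPT}(J)\ge r(X)-v/c'$.*

*Proof.* Multiply $X$ by $c'T/(c'T+v)$ and assign the removed mass to the shut-off price. The result is feasible for $J$. Since $r(X)\le T$, revenue falls by at most $v/c'$. □

To obtain (3), let $X_{xk}$ be the expected number of periods in which a policy uses $p_k$ in context $x$. Count periods after the season has ended as shut-off periods. Expected revenue is at most $r(X)$. Only the final demand can be unserved, so $b_j(X)\le I_j+1$. Now apply Lemma 1.

We analyze Algorithm 1 as if it ran for all $T$ periods, and check the inventory afterwards. Let $\mathcal P_e$ be the set of allocations with $X\ge Y^{e-1}$. These sets decrease, and $\mathcal P_{E+1}=\{Y^E\}$. Define

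$$W_e=\max_{X\in\mathcal P_e}g(X),\qquad D_e(X)=W_e-g(X).$$

Let $X^e$ be the allocation $X(\pi^e)$ chosen in epoch $e$. It belongs to $\mathcal P_{e+1}$.

**Lemma 2.** $W_e-W_{e+1}\le\kappa\big(t_e,D_e(X^e)\big)$.

*Proof.* Let $X^*$ maximize $g$ on $\mathcal P_e$, and let $Z=\alpha X^e+(1-\alpha)X^*$ with $0\le\alpha\le1$. Concavity gives $g(Z)\ge W_e-\alpha D_e(X^e)$. Since $Z_{xk}\ge Y^{e-1}_{xk}+\alpha m_{ex}\pi^e_{xk}$,

$$\sum_k(Y^e_{xk}-Z_{xk})^+\le(h_{ex}-\alpha m_{ex})^+\le\big(n_x(t_e)-\alpha T_x\big)^+.$$

Row $x$ of $Y^e$ sums to at most $T_x$. We can therefore turn $Z$ into a member of $\mathcal P_{e+1}$ by moving at most this much mass within row $x$. Moving one unit changes $r$, each $b_j$, and hence $g$, by at most one. Minimize over $\alpha$ and use (5). □

Every $X\in\mathcal P_e$ has the form $X_{xk}=Y^{e-1}_{xk}+m_{ex}\pi_{xk}$, where we take $\pi_x$ uniform if $m_{ex}=0$. All $\pi^e_{xk}$ are positive, so we may define

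$$v_{ex}(X)=\frac1K\sum_k\frac{\pi_{xk}}{\pi^e_{xk}},\qquad V_e(X)=\sum_xw_xv_{ex}(X).$$

These numbers measure how poorly epoch $e$ samples the prices used by $X$. We say that the estimates are *accurate* if

$$|\hat g_e(X)-g(X)|\le Bu_e\sqrt{1+\textstyle\sum_{f<e}V_f(X)}\qquad\text{for all }e\le E,\ X\in\mathcal P_e.\tag{7}$$

**Lemma 3.** *If (7) holds and $B\ge1$, then $g(Y^E)\ge W_1-R$.*

*Proof.* Move from $\pi^e$ toward the family $\pi$ that represents $X\in\mathcal P_e$. The directional derivative of the barrier term is $\gamma_e(V_e(X)-1)$. By concavity, that of the first term is at least $\hat g_e(X)-\hat g_e(X^e)$. Optimality of $\pi^e$ gives

$$\hat g_e(X)-\hat g_e(X^e)\le\gamma_e\big(1-V_e(X)\big).\tag{8}$$

We prove by induction on $e$ that, for all $X\in\mathcal P_e$:

1. $|\hat g_e(X)-g(X)|\le(\gamma_e+D_e(X))/4$;
2. $D_e(X^e)\le2\gamma_e$;
3. $V_e(X)\le2+2D_e(X)/\gamma_e$.

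Assume these statements for all $f<e$. As $X^f\in\mathcal P_{f+1}$, statement 2 gives $W_f-W_{f+1}\le2\gamma_f$. The $\gamma_f$ halve, so $W_f-W_e\le4\gamma_f$. Statement 3 now yields

$$V_f(X)\le10+2D_e(X)/\gamma_f\le10\big(1+D_e(X)/\gamma_e\big).$$

By (7), the error in epoch $e$ is at most $Bu_e\sqrt{10E}\,(1+D_e(X)/\gamma_e)$. Since $4\sqrt{10}<13$, statement 1 follows.

Apply (8) to a maximizer of $g$ on $\mathcal P_e$, and use statement 1 twice. This gives

$$D_e(X^e)\le\gamma_e+\gamma_e/4+\big(\gamma_e+D_e(X^e)\big)/4,$$

which is statement 2. For general $X$, the same inequalities give

$$\gamma_e\big(V_e(X)-1\big)\le\tfrac54D_e(X)-\tfrac34D_e(X^e)+\tfrac12\gamma_e,$$

which implies statement 3.

Finally, Lemma 2 and (6) give $W_e-W_{e+1}\le\kappa(t_e,2\gamma_e)\le78B\sqrt E\,H$. Sum over $e$. □

**Lemma 4.** *If $X\in\mathcal P_e$ and $n_x=n_x(t_{e-1})>0$, then*

$$\sum_k\frac{X_{xk}}{Y^{e-1}_{xk}}\le\frac{KT_x}{n_x}\Big(1+\sum_{f<e}v_{fx}(X)\Big).\tag{9}$$

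*Moreover, suppose that for some $\lambda\ge1$ the estimates in every epoch satisfy*

$$\max_j|\hat\mu_{jxk}-\mu_{jxk}|\le\min\Big\{1,\sqrt{\lambda/Y^{e-1}_{xk}}\Big\}\quad\text{for all }x,k.\tag{10}$$

*Then (7) holds provided $B\ge\sqrt{\lambda E}$.*

*Proof.* The number $Y^{e-1}_{xk}/n_x$ is a weighted average of the $\pi^f_{xk}$ with $f<e$. Thus

$$\frac1{Y^{e-1}_{xk}}\le\frac1{n_x}\sum_{f<e}\frac1{\pi^f_{xk}}.$$

Since $X-Y^{e-1}\le X-Y^{f-1}$ and $m_{fx}\le T_x$,

$$\sum_k\frac{X_{xk}-Y^{e-1}_{xk}}{\pi^f_{xk}}\le KT_x\,v_{fx}(X).$$

The committed part $Y^{e-1}$ of $X$ contributes $K\le KT_x/n_x$ to the left side of (9). This proves (9).

Under (10), the error $|\hat g_e(X)-g(X)|$ is at most $\sum_{x,k}X_{xk}\min\{1,\sqrt{\lambda/Y^{e-1}_{xk}}\}$. Row $x$ contributes at most

$$\sqrt\lambda\;T_x\epsilon_x(t_{e-1})\sqrt{1+\textstyle\sum_{f<e}v_{fx}(X)}.$$

This is immediate if $n_x\le K$. Otherwise it follows from Cauchy–Schwarz and (9).

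Now apply Jensen's inequality with the probabilities $T_x\epsilon_x(t_{e-1})/U(t_{e-1})$, which are at most $Ew_x$. The total error is at most $\sqrt\lambda\,u_e\sqrt{1+E\sum_{f<e}V_f(X)}$. □

### A.2 Proof of Theorem 1

We have $R\lesssim HL^{5/2}$. If $3R>cT/2$, the claim follows from $\mathrm{Regret}(T)\le T$. So assume $3R\le cT/2$.

**Part I: The estimates are accurate.** Up to time $t_{e-1}$, the conditional probabilities of observing the pair $(x,k)$ sum to $Y^{e-1}_{xk}$. By Fact B.1, with probability at least $1-1/T$, every pair has been observed at least $Y^{e-1}_{xk}/2-3L$ times, for every $e$.

By Hoeffding's inequality and a union bound, with probability at least $1-1/T$, every sample mean based on $n$ observations, $1\le n\le T$, has error at most $\sqrt{2L/n}$.

If $Y^{e-1}_{xk}\ge12L$, there are then at least $Y^{e-1}_{xk}/4$ observations. Otherwise the trivial error bound of one suffices. Hence (10) holds with $\lambda=12L$, and Lemmas 3 and 4 give $g(Y^E)\ge W_1-R$.

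**Part II: The final allocation is good.** Let $J_j=I_j-3R\ge cT/2$ and $v=\max_j(b_j(Y^E)-J_j)^+$. Since $(1+\Lambda)W_1\ge\mathrm{OPT}(J)$ and $1+\Lambda\le5/c$,

$$r(Y^E)-4v/c\ge\mathrm{OPT}(J)-5R/c.$$

Lemma 1 gives both $r(Y^E)\le\mathrm{OPT}(J)+2v/c$ and $\mathrm{OPT}(J)\ge\mathrm{OPT}(I)-6R/c$. It follows that $v\le5R/2$, and

$$b_j(Y^E)\le I_j-R/2,\qquad r(Y^E)\ge\mathrm{OPT}(I)-11R/c.\tag{11}$$

**Part III: The season does not end early.** The conditional means of the consumptions of resource $j$ sum to $b_j(Y^E)$. By the Azuma–Hoeffding inequality, with probability at least $1-1/T$, no total consumption exceeds this sum by more than $\sqrt{TL}\le R/4$. On the intersection of our three events, all demand is served.

The uninterrupted run has expected revenue $\mathbb E[r(Y^E)]$, and the exceptional events cost $O(1)$. Together with (3) and (11), this proves the theorem. □

### A.3 Proof of Theorem 2

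In the next lemma, a *query* selects a coordinate $k$ of an unknown vector $\theta$ and returns an independent Bernoulli variable with mean $\theta_k$.

**Lemma 5.** *For integers $K_0\ge2$ and $\ell\ge4$, there is a number $\eta$ with $1/\ell\lesssim\eta\le1$ and the following property. For every real $n\ge0$, there are $\varepsilon\le\min\{1/4,\sqrt{K_0/n}\}$ and priors $\nu_0,\nu_1$ on $[1/4,3/4]^{K_0}$ such that:*

*(i) $\eta^2\varepsilon\gtrsim\ell^{-3}\min\{1,\sqrt{K_0/n}\}$;*

*(ii) $\max_k\theta_k\in[\frac12,\frac12+\varepsilon]$ under both priors, and its mean under $\nu_1$ exceeds its mean under $\nu_0$ by at least $\eta\varepsilon$;*

*(iii) for any adaptive rule making at most $n+\ell$ queries, the two laws of the answers are within $25\cdot2^{-\ell}$ in total variation;*

*(iv) each prior has at most $(K_0+1)^{13\ell^2}$ support points.*

*Proof.* It suffices to consider deterministic rules making exactly $\lfloor n+\ell\rfloor$ queries. In each of two cases, we define a law of $\theta$ indexed by a scalar $s$ in a subinterval of $[-1,1]$. The probability $P_s(\omega)$ of an answer string $\omega$ will be a polynomial in $s$. We will show that

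$$\sum_\omega|P_s(\omega)|\le \mathrm e^3\qquad\text{for all complex }s\text{ with }|s|=2.\tag{12}$$

By Cauchy's formula, the absolute values of the coefficients of $s^i$ then sum over $\omega$ to at most $\mathrm e^32^{-i}$. Consequently, two distributions of $s$ with the same first $\ell$ moments give answer laws within $\sum_{i>\ell}\mathrm e^32^{-i}=\mathrm e^32^{-\ell}$ in total variation.

Put $S=6\ell^2$.

*Case 1: $K_0<S$.* Let $\varepsilon=1/(4\sqrt{n+\ell})$. For $s\in[-1,1]$, set $\theta_1=\frac12+\varepsilon s$ and all other coordinates to $\frac12$. For complex $|s|=2$,

$$|\tfrac12+\varepsilon s|+|\tfrac12-\varepsilon s|\le\sqrt{1+16\varepsilon^2}.$$

Summing over answers one query at a time bounds the left side of (12) by $\exp(8\varepsilon^2(n+\ell))=\mathrm e^{1/2}$.

Here $\max_k\theta_k=\frac12+\varepsilon s^+$. Facts B.2 and B.3 give moment-matched distributions of $s$, each on at most $\ell+2$ points, for which (ii) holds with $\eta$ a constant multiple of $1/\ell$. Since $K_0<6\ell^2$, we have $\varepsilon\gtrsim\ell^{-1}\min\{1,\sqrt{K_0/n}\}$, which gives (i).

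*Case 2: $K_0\ge S$.* Let

$$\varepsilon=\min\Big\{\frac14,\ \frac1{8S}\sqrt{\frac{K_0}{n+\ell}}\Big\}.$$

For $s\in[0,1]$, raise each coordinate independently from $\frac12$ to $\frac12+\varepsilon$ with probability $sS/K_0$. Let $G_k$ be the product, over the queries to coordinate $k$, of $1+2\varepsilon$ for a success and $1-2\varepsilon$ for a failure. Then

$$P_s(\omega)=P_0(\omega)\prod_k\Big(1+\frac{sS}{K_0}(G_k-1)\Big).$$

Let $\psi(z)=\sqrt{S^{-2}+(z-1)^2}$. For $|s|=2$, the left side of (12) is at most the expectation under $P_0$ of the final value of

$$\Psi=\prod_k\Big(1+\frac{2S}{K_0}\psi(G_k)\Big).$$

Before any query, $\Psi\le\mathrm e^2$. Using $z^2\le2+2(z-1)^2$ and $\psi\ge1/S$,

$$z^2\psi''(z)=\frac{z^2}{S^2\psi(z)^3}\le2S+\frac2S\le4S.$$

Under $P_0$, a query multiplies one $G_k$ by $1\pm2\varepsilon$ with equal probabilities. Every point $z$ between the two outcomes satisfies $z\ge G_k/2$. By Taylor's theorem, the conditional mean of $\psi(G_k)$ therefore increases by at most $32S\varepsilon^2$.

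Each factor of $\Psi$ is at least one. So a query multiplies the mean of $\Psi$ by at most

$$1+64S^2\varepsilon^2/K_0\le1+1/(n+\ell).$$

This proves (12).

Given $s$, the mean of $\max_k\theta_k$ is $\frac12+\varepsilon\phi(s)$, where $\phi(s)=1-(1-sS/K_0)^{K_0}$. We have $\phi(0)=0$, $\phi(1/S)>0.6$ and $0\le\phi\le1$. A polynomial within $0.1$ of $\phi$ on $[0,1]$ would be bounded by $1.1$ and would have slope at least $0.4S=2.4\ell^2$ somewhere. By Fact B.3, its degree exceeds $\ell$. Fact B.2 thus gives moment-matched distributions of $s$ under which the means of $\phi$ differ by at least $0.2$.

Finally, condition each resulting prior on having at most $2S+\ell\le13\ell^2$ raised coordinates. By Fact B.1, this moves each prior by at most $\mathrm e^{-\ell}$ in total variation. Properties (ii)–(iv) follow with $\eta=0.1$. Property (i) follows from the definition of $\varepsilon$ and $K_0\ge\ell$. □

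We prove a slightly more general statement, which Theorem 4 also needs. Partition $\mathcal X$ into cells $y$, and let $n_y(t)$ and $T_y$ be the sums over a cell. Put

$$\bar U(t)=\sum_yT_y\min\Big\{1,\sqrt{K/n_y(t)}\Big\},\qquad\bar H=\max_t\kappa\big(t,\bar U(t)\big)\ge1.$$

We show that the regret is $\gtrsim\bar H/L^3$. Singleton cells give Theorem 2.

**Part I: The problem.** Let $K_0=\lfloor(K-1)/2\rfloor\ge K/3$. Index $2K_0$ price vectors by a variant $k\le K_0$ and by whether a discount is offered.

- Product 1 costs $1/2$. Its purchase probability in cell $y$ under variant $k$ is $\theta_{yk}$.
- Product 2 costs $1/4$ when discounted. Otherwise it costs $3/8$ and has no demand.
- Product 3 has no demand. Its price in $[0,1/8]$ distinguishes the variants.

Any remaining price vector has no demand. A sale of product 1 or 2 uses half a unit of the resource. The inventory is $J/2$, so at most $J$ units can be sold. We choose $J$ below.

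Let $t$ and $\delta$ attain $\bar H$. Take $\ell=\lceil C_0L\rceil$ for a large absolute constant $C_0$. Apply Lemma 5 in each cell with $n=2n_y(t)$, obtaining $\varepsilon_y$. Let $\mathbb P_0$ and $\mathbb P_1$ be the two product priors. Define

$$A=\sum_yT_y\varepsilon_y\le\bar U(t),\qquad\rho=\frac{\eta A}{2\bar U(t)}\le1.$$

Lemma 5(i) gives $\eta\rho\gtrsim\ell^{-3}$.

When discounted, product 2 is demanded in context $x$ with probability $\rho\delta_x$, independently of product 1. The largest expected demands for the two products over the season are

$$D(\theta)=\sum_yT_y\max_k\theta_{yk},\qquad F=\rho\sum_x\delta_xT_x\le\eta A/2.$$

By Lemma 5(ii), $D\in[T/2,T/2+A]$ and $\mathbb E_1D-\mathbb E_0D\ge\eta A$. Hence

$$\int_{T/2}^{T/2+A}\big[\mathbb P_1(D\ge J)-\mathbb P_0(D+F>J)\big]\,dJ\ge\eta A-F\ge\eta A/2.$$

Fix $J\ge T/2$ such that

$$\mathbb P_1(D\ge J)-\mathbb P_0(D+F>J)\ge\eta/2.\tag{13}$$

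**Part II: The priors cannot be distinguished by time $t$.** Fix a policy, and regard it as posting the shut-off price once the season has ended. By Fact B.1, except with probability $|\mathcal X|\mathrm e^{-\ell}$, every cell $y$ occurs at most $2n_y(t)+\ell$ times up to $t$.

Condition on such a context sequence, and change the prior one cell at a time. Given all randomness other than product 1's parameters and demands in that cell, the policy is an adaptive query rule as in Lemma 5. The two laws of the history through $t$ are therefore within $26|\mathcal X|2^{-\ell}$ in total variation. For large $C_0$, this is at most $\eta/(4T)$.

Let $Q$ be the sum of $\rho\delta_{\xi(s)}$ over periods $s\le t$ in which the discount is offered. Put $f(\theta)=\mathbb E_\theta Q/(\rho\bar H)\in[0,1]$. Since $0\le Q\le\rho T$ and $\bar H\ge1$,

$$\mathbb E_0f-\mathbb E_1f\le\eta/4.\tag{14}$$

**Part III: The priors call for opposite decisions.** Let $\Delta$ be the largest value of $\mathrm{OPT}-\mathbb E_\theta[\mathrm{Rev}]$ on the supports of the priors. Put $\zeta=(4\Delta+1)/(\rho\bar H)$.

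If $D(\theta)\ge J$, then $\mathrm{OPT}=J/2$. Revenue is at most $J/2$ minus a quarter of the number of discounted sales. That number has mean at least $\mathbb E_\theta Q-1$. Thus $f(\theta)\le\zeta$.

If $D(\theta)+F\le J$, then $\mathrm{OPT}=D/2+F/4$. Expected revenue is at most $D/2+(\mathbb E_\theta Q+F-\rho\bar H)/4$. Thus $f(\theta)\ge1-\zeta$.

These two bounds and (13) imply $\mathbb E_0f-\mathbb E_1f\ge\eta/2-2\zeta$. Comparing with (14) gives $\zeta\ge\eta/8$, so

$$4\Delta+1\ge\eta\rho\bar H/8\gtrsim\bar H/L^3.$$

**Part IV: From the linear program to the optimal policy.** A retailer who knows $\theta$ can randomize according to an optimal allocation. Its total demand has mean at most $J$ and variance at most $T$. At most $\sqrt T+2$ units go unserved in expectation, so $\mathbb E[\mathrm{Rev}^*]\ge\mathrm{OPT}-2\sqrt T$.

If $\bar H/L^3$ exceeds a sufficiently large absolute multiple of $\sqrt T$, the claim follows. Otherwise, take inventory $T$ and give product 1 context-independent demand under two price vectors, with no other demand. Fact B.4 then gives regret $\gtrsim\sqrt T\gtrsim\bar H/L^3$. □

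### A.4 Proof of Theorem 3

Regard the recorded sequence as a deterministic schedule, and mark its quantities with primes. Run Algorithm 1 for that schedule with $B=C_1L^{3/2}$, where $C_1$ is a large absolute constant. Post the shut-off price in contexts absent from the record.

**Part I: The record resembles the schedule.** Define

$$Z=\sum_x\max_t|n'_x(t)-n_x(t)|,\qquad Z_0=\sum_x\min\{T_x,\sqrt{T_x}\}\le H.$$

Each summand of $Z$ has mean at most $2T_x$, and at most $2\sqrt{T_x}$ by Doob's inequality. Thus $\mathbb EZ\le2Z_0$.

Hölder's inequality gives

$$\mathbb E\sqrt{T'_x}\ge\frac{T_x^{3/2}}{\sqrt{\mathbb E[(T'_x)^2]}}\ge\frac{T_x}{\sqrt{1+T_x}},$$

so $Z_0\lesssim\mathbb E\sum_x\sqrt{T'_x}$. Also $\sum_x\sqrt{T'_x}\le H'$.

Changing one recorded context changes each of $Z$ and $\sum_x\sqrt{T'_x}$ by at most two. By McDiarmid's inequality and $H,H'\ge\sqrt T$, with probability $1-O(1/T)$,

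$$Z\lesssim\sqrt L\,\min\{H,H'\}.\tag{15}$$

By Fact B.1, with probability $1-O(1/T)$, the recorded count $h'$ and the expected count $h$ of every context in every time interval satisfy

$$h/2-4L\le h'\le2h+4L.\tag{16}$$

Fix a record satisfying (15) and (16). Considering separately $n_x(t)\ge16L$ and $n_x(t)<16L$, we find $\epsilon'_x(t)\le4\sqrt L\,\epsilon_x(t)$. Hence $U'(t)\le Z+4\sqrt L\,U(t)$. Formula (5) now gives

$$H'\le3Z+4\sqrt L\,H\lesssim\sqrt L\,H.$$

Consequently $R'\lesssim L^{7/2}H$.

**Part II: The proof of Theorem 1 carries over.** By (16), the true conditional probabilities of observing $(x,k)$ before epoch $e$ sum to at least $Y^{e-1}_{xk}/2-2LE'$. Part I of Appendix A.2 therefore gives (10) with $\lambda\lesssim L^2$, except with probability $O(1/T)$. For large $C_1$, Lemmas 3 and 4 apply, and (11) holds for the recorded schedule. As before, the case $3R'>cT/2$ is trivial.

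The true sums of conditional means of revenue and consumption differ from $r(Y^E)$ and $b_j(Y^E)$ by at most $2E'Z$. By (15), this is at most $R'/4$ for large $C_1$. The remaining safety stock covers the fluctuation $\sqrt{TL}\le R'/4$.

Finally, rescale the rows of an optimal allocation from $T_x$ to $T'_x$. Lemma 1 gives $\mathrm{OPT}'(I)\ge\mathrm{OPT}(I)-Z-Z/c$. The regret is therefore $\lesssim HL^{7/2}/c$. □

### A.5 Proof of Theorem 4

**Part (a).** Run Algorithm 1 with $U_\lambda$ and $H_\lambda$ in place of $U$ and $H$, and with $B=4\sqrt E$. Let $\mathcal A_e$ attain $U_\lambda(t_{e-1})$. Take $w$ to be the average over $e$ of the probability vectors proportional to $T_x^2/n_x(t_{e-1})$ on $\mathcal A_e$. Use the vector $(T_x/T)$ when $\mathcal A_e$ is empty, as it is for $e=1$. Estimate each coordinate $j$ separately by least squares over $\mathcal F$.

The function $U_\lambda$ is non-increasing, starts at $T$, and satisfies $U_\lambda(T)\ge\min\{T,\sqrt{K\lambda T}\}$. Hence (6), (9) and Lemmas 2 and 3 remain valid. We verify (7).

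Fix $j$ and a candidate $\tilde\mu\in\mathcal F$. Let $\chi_s\in[-1,1]$ be its squared loss in period $s$ minus that of $\mu$. Let $\sigma_s$ be the conditional mean of $(\tilde\mu_j-\mu_j)^2$ at the pair observed in that period. Conditionally on the past, $\chi_s$ has mean $\sigma_s$ and second moment at most $4\sigma_s$. The inequality $\mathrm e^{-z}\le1-z+z^2$ for $|z|\le1$ shows that

$$\exp\Big(\sum_s\sigma_s/16-\sum_s\chi_s/8\Big)$$

is a supermartingale. The least squares estimate has $\sum_s\chi_s\le0$. By Ville's inequality and a union bound, with probability at least $1-1/T$,

$$\sum_{x,k}Y^{e-1}_{xk}(\hat\mu_{jxk}-\mu_{jxk})^2\le16\lambda\qquad\text{for all }j,e.$$

Cauchy–Schwarz, $X_{xk}\le T_x$ and (9) now give

$$|\hat g_e(X)-g(X)|\le\sum_{x\notin\mathcal A_e}T_x+4\sqrt{K\lambda\sum_{x\in\mathcal A_e}\frac{T_x^2}{n_x(t_{e-1})}\Big(1+\sum_{f<e}v_{fx}(X)\Big)}.$$

The choice of $w$ turns this into (7).

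If $3R\le cT/2$, then $H_\lambda<T$, so $H_\lambda\ge\sqrt{K\lambda T}$. Parts II and III of Appendix A.2 then apply with $\lambda$ in place of $L$. In either case, the regret is $\lesssim R/c\lesssim E^2H_\lambda/c$.

**Part (b).** Let $t$ attain $H_m$. Group the labelled contexts into levels on which $T_x/n_x(t)\in[2^i,2^{i+1})$, for $0\le i<\lceil\log_2T\rceil$. Put all other contexts in a last level. Write $T_{(i)}$ and $n_{(i)}$ for the sums of $T_x$ and $n_x(t)$ over level $i$. The last level has $n_{(i)}\le1$. Every other nonempty level satisfies

$$\sum_{x\text{ in level }i}T_x^2/n_x(t)\le2T_{(i)}^2/n_{(i)}.$$

Divide each level into $m$ cells according to the label. Taking $\mathcal A$ to be the union of the levels with $n_{(i)}>Km$ gives

$$U_m(t)\le\sqrt2\sum_iT_{(i)}\min\Big\{1,\sqrt{Km/n_{(i)}}\Big\}=\sqrt2\,\bar U(t).$$

Hence $H_m\le\sqrt2\,\bar H$, and Appendix A.3 gives regret $\gtrsim H_m/L^3$.

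Let $\mathcal F$ consist of the mean arrays used in that proof. There are $O(mL)$ cells, so Lemma 5(iv) gives $\log|\mathcal F|\lesssim mL^4$. When Fact B.4 is used instead, two arrays suffice. □

## B Useful Facts

**Fact B.1.** Let $C_t$ be a running sum of adapted indicator variables, and let $P_t$ be the running sum of their conditional means. For $a>0$, each of the events

$$\{\exists t:\ C_t<P_t/2-a\},\qquad\{\exists t:\ C_t>2P_t+a\}$$

has probability at most $\mathrm e^{-a}$. This is Ville's inequality for the supermartingales $\exp(P_t/2-C_t)$ and $\exp(C_t-2P_t)$.

**Fact B.2.** Let $\phi$ be continuous on a compact interval, at uniform distance $\Delta>0$ from the polynomials of degree at most $\ell$. There are two probability distributions on the interval, each supported on at most $\ell+2$ points, whose first $\ell$ moments agree and whose expectations of $\phi$ differ by $2\Delta$. This is the dual form of Chebyshev's alternation theorem (DeVore and Lorentz, 1993; see Lepski et al., 1999, for its statistical use).

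**Fact B.3.** For $\ell\ge1$, the uniform distance on $[-1,1]$ from $|s|$, and hence from $s^+$, to the polynomials of degree at most $\ell$ is $\gtrsim1/\ell$ (Bernstein). Every polynomial $P$ of degree at most $\ell$ satisfies $\max_{[0,1]}|P'|\le2\ell^2\max_{[0,1]}|P|$ (Markov). See Cai and Low (2011) and DeVore and Lorentz (1993).

**Fact B.4.** For every $T\ge1$, there are two two-armed Bernoulli bandits such that every policy has expected regret $\gtrsim\sqrt T$ over $T$ periods on at least one of them (Auer et al., 2002, proof of Theorem 5.1).
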